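# Convergence of FeDEQ: A Short Proof from One Two-Sided Taylor Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FeDEQ, due to Le et al., is a federated method based on the alternating direction method of multipliers (ADMM). Its main theorem states that limit points are stationary when the losses are $L$-smooth and bounded below, each client participates at least once every $T$ rounds, and the penalty satisfies $\rho>6L$. We give a short, self-contained proof for the iteration used in their analysis, and we need only $\rho>4L$. We add one squared residual to the augmented Lagrangian and compare the result with the loss at the server's point. Each client update then lowers this function by a fixed multiple of that client's squared stationarity error, and the theorem follows by summation. The argument also covers any number of local gradient steps, exact local minimization, and random sampling. Explicit examples show that the theorem must be read with the updates of the original analysis, since it is false for the printed pseudocode.

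## 1 Introduction

Federated learning (FL) trains models on data that remains with the clients. In FeDEQ [1], the clients use ADMM to agree on a shared equilibrium layer, while each keeps its own personalized layers. A convergence proof has three difficulties to handle: (1) *partial participation*, which leaves some clients with outdated variables; (2) *personalized parameters*, whose updates change the gradient of the shared block; and (3) *inexact local solves*, after which the dual variable is no longer the negative of a gradient.

The established approach, following Hong, Luo and Razaviyayn [2], has four stages. It bounds dual increments by primal increments, estimates the change in the augmented Lagrangian block by block, and proves a separate lower bound. It then converts vanishing increments into optimality conditions. Le et al. write out the first three stages and refer to [2] for the fourth.

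We ask: *can the stationarity error be read directly from the decrease of a single function?* It can. We compare a client's old and new states with the same number, namely its loss at the server's point. Our contributions are the following.

- We prove the main theorem of [1] (Theorem 4.6 there and here) from one two-sided Taylor bound and one use of the Cauchy–Schwarz inequality. The whole proof is in Section 4.2. It needs no descent estimate for the individual client blocks, no separate lower-bound lemma, and no external convergence theorem.
- We weaken $\rho>6L$ to $\rho>4L$. We also obtain the stationarity condition $\sum_i\lambda_i^*=0$, which [1] does not list.
- We extend the argument to gradient and exact local solvers for $\rho\ge 6L$, and to random sampling.
- We delimit what is true by counterexamples. The theorem fails if line 4 or line 8 of Algorithm 1 in [1] is taken literally in place of the update analyzed there. The monotonicity clause of the auxiliary Theorem 4.5 in [1] also needs a correction, which we supply.

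## 2 Related Work

**Nonconvex consensus ADMM.** The closest earlier result is [2, Theorem 2.4]. It proves stationarity of limit points under essentially cyclic or random participation, for exact local minimization and without a personalized block. Themelis and Patrinos [3] simplified the theory of exact two-block ADMM and obtained tight penalty bounds. They view the augmented Lagrangian as a majorizing model of the objective. Their sandwiching property [3, Proposition 3.3] is a precursor of our Lemma 4.2.

**Federated ADMM.** Zhou and Li [4] allow inexact solves with geometrically decreasing tolerances, and add those tolerances to the augmented Lagrangian to obtain a decreasing sequence. FedAPM [5] combines such tolerances with a proximal update of a personalized block. Dai, Pan and Yan [6] use a relative-error test with a different server rule. Their nonconvex theorem requires a penalty of at least $8L$ that also depends on the participation rate. Our argument uses neither a tolerance schedule nor an error test.

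**Majorization and merit functions.** Summing the gap between a majorant and the loss is the method of Mairal [7]. Latafat, Themelis and Patrinos [8] treat random and essentially cyclic sampling together, through a function that decreases on every sample path. Adding a squared gradient of the Lagrangian to the augmented Lagrangian goes back to Di Pillo and Grippo [9]. We borrow these three ideas. Our contribution is the observation that, with weight $1/(2L)$, the added term completes a square that FeDEQ's local update sets to zero.

## 3 Problem Formulation

Client $i\in\{1,\dots,n\}$ has a loss $\mathcal L_i(\theta_i,w_i)$, where $\theta_i$ is its copy of the shared parameters and $w_i$ is personal. All variables lie in Euclidean spaces. The consensus problem is

$$
\min_{\theta,\{\theta_i\},\{w_i\}}\ \sum_{i=1}^n\mathcal L_i(\theta_i,w_i)\qquad\text{s.t.}\quad \theta_i=\theta\ \ \text{for all } i. \tag{1}
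$$

As in [1], the network architecture enters the analysis only through the smoothness of $\mathcal L_i$. With dual variables $\lambda_i$ and a penalty $\rho$, the augmented Lagrangian is $\widetilde{\mathcal L}=\sum_i\widetilde{\mathcal L}_i$, where

$$
\widetilde{\mathcal L}_i(\theta,\theta_i,w_i,\lambda_i)=\mathcal L_i(\theta_i,w_i)+\langle\lambda_i,\theta_i-\theta\rangle+\frac\rho2\|\theta_i-\theta\|^2 .
$$

A point $(\theta^*,\{\theta_i^*\},\{w_i^*\},\{\lambda_i^*\})$ is a *stationary solution* of (1) if, for all $i$,

$$
\nabla_\theta\mathcal L_i(\theta^*,w_i^*)+\lambda_i^*=0,\qquad \nabla_w\mathcal L_i(\theta^*,w_i^*)=0,\qquad \theta_i^*=\theta^*,\qquad \sum_j\lambda_j^*=0. \tag{2}
$$

The first three conditions are those displayed in [1, Theorem 4.6].

## 4 FeDEQ: Algorithm and Analysis

### 4.1 The ADMM Iteration

We use the four update equations from the proof of [1, Lemma 4.2], where $L$ is the smoothness constant. The initial point is arbitrary. In round $t+1$, the server minimizes $\widetilde{\mathcal L}$ over $\theta$:

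$$
\theta^{t+1}=\frac1n\sum_{i=1}^n\Big(\theta_i^t+\frac{\lambda_i^t}{\rho}\Big). \tag{3}
$$

Each client in the selected set $S_{t+1}$ then computes $w_i^{t+1}$, $\theta_i^{t+1}$ and $\lambda_i^{t+1}$ from

$$
w_i^{t+1}=w_i^t-\tfrac1L\nabla_w\mathcal L_i(\theta_i^t,w_i^t), \tag{4}
$$

$$
\nabla_\theta\mathcal L_i(\theta_i^{t+1},w_i^{t+1})+\lambda_i^t+(L+\rho)(\theta_i^{t+1}-\theta^{t+1})=0, \tag{5}
$$

$$
\lambda_i^{t+1}=\lambda_i^t+\rho(\theta_i^{t+1}-\theta^{t+1}). \tag{6}
$$

The other clients keep their variables. Equation (5) has a unique solution, because it is the fixed-point equation of a contraction with constant $L/(L+\rho)$. As in the analysis of [1], all gradients are full gradients.

Le et al. also describe the local work as gradient descent and as minimization of $\widetilde{\mathcal L}_i$. Section 4.3 proves the theorem for those versions.

### 4.2 Convergence Analysis

**Assumption 4.1.** Each $\mathcal L_i$ has an $L$-Lipschitz gradient in $(\theta_i,w_i)$. The global loss satisfies $\sum_i\mathcal L_i(\theta,w_i)\ge\underline{\mathcal L}>-\infty$ for all $\theta$ and $\{w_i\}$. Every client is selected at least once in any $T$ consecutive rounds.

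Dividing $\mathcal L_i$, $\lambda_i$ and $\rho$ by $L$ leaves the primal iterates unchanged, so **we take $L=1$ in all computations**. We use the standard Taylor bound [10, Lemma 1.2.3]: if $\nabla f$ is $1$-Lipschitz, then

$$
|f(u')-f(u)-\langle\nabla f(u),u'-u\rangle|\le\tfrac12\|u'-u\|^2. \tag{7}
$$

For a server point $\theta$ and a client state $X=(\theta_i,w_i,\lambda_i)$, put $g=\nabla_\theta\mathcal L_i(\theta_i,w_i)$. The client's three stationarity errors are

$$
a=\theta_i-\theta,\qquad e=g+\lambda_i,\qquad d=\nabla_w\mathcal L_i(\theta_i,w_i).
$$

Define the potential $V_i$ and two measures of error by

$$
\begin{aligned}
V_i(\theta,X)&=\widetilde{\mathcal L}_i(\theta,X)+\tfrac12\|e\|^2,\\
R_i(\theta,X)&=\|e+a\|^2+(\rho-2)\|a\|^2+\|d\|^2,\\
Q_i(\theta,X)&=\|e+a\|^2+\rho\|a\|^2 .
\end{aligned}
$$

For $\rho>2$, if $R_i\to0$ then $a$, $e$ and $d$ all tend to zero.

**Lemma 4.2 (Two-sided bound).** *For every $\theta$ and $X$,*

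$$
\mathcal L_i(\theta,w_i-d)+\tfrac12R_i(\theta,X)\ \le\ V_i(\theta,X)\ \le\ \mathcal L_i(\theta,w_i)+\tfrac12Q_i(\theta,X). \tag{8}
$$

*Proof.* Substituting $\lambda_i=e-g$ and completing the square gives

$$
V_i=P+\tfrac12\|e+a\|^2+\tfrac{\rho-1}2\|a\|^2,\qquad\text{where } P=\mathcal L_i(\theta_i,w_i)-\langle g,a\rangle .
$$

Apply (7) at $u=(\theta_i,w_i)$, first with $u'=(\theta,w_i-d)$ and then with $u'=(\theta,w_i)$:

$$
\mathcal L_i(\theta,w_i-d)+\tfrac12\|d\|^2-\tfrac12\|a\|^2\ \le\ P\ \le\ \mathcal L_i(\theta,w_i)+\tfrac12\|a\|^2 .
$$

Inserting these bounds into the expression for $V_i$ gives (8). ∎

**Lemma 4.3 (Decrease at a selected client).** *Let $\rho>4$ and $\kappa=2/(\rho-2)<1$. If (4)–(6), with server point $\theta$, take $X$ to $X^+$, then*

$$
V_i(\theta,X^+)\le V_i(\theta,X)-\tfrac{1-\kappa}2R_i(\theta,X). \tag{9}
$$

*Proof.* A superscript $+$ marks quantities at $(\theta,X^+)$. Equation (5) reads $g^++\lambda_i+(\rho+1)a^+=0$. By (6) and the definition of $e$, it can be written in two ways:

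$$
e^++a^+=0,\qquad (\rho+1)a^+=a-(e+a)+(g-g^+).
$$

Smoothness gives $\|g-g^+\|\le\|a\|+\|a^+\|+\|d\|$. Hence, by Cauchy–Schwarz,

$$
\rho^2\|a^+\|^2\le\big(\|e+a\|+2\|a\|+\|d\|\big)^2\le\Big(2+\frac4{\rho-2}\Big)R_i(\theta,X)=\rho\kappa\,R_i(\theta,X).
$$

Since $e^++a^+=0$, this says

$$
Q_i(\theta,X^+)\le\kappa\,R_i(\theta,X). \tag{10}
$$

Apply the upper bound of (8) to $X^+$ and the lower bound to $X$. Both contain the same loss value, because $w_i^+=w_i-d$. Subtracting and using (10) gives (9). ∎

**Remark 4.4.** Both lemmas hold for an arbitrary state $X$. Outdated variables and arbitrary initial duals therefore need no separate treatment.

Write $X_i^t=(\theta_i^t,w_i^t,\lambda_i^t)$, and let $e_i^t,d_i^t$ be its errors $e,d$. Let $\widetilde{\mathcal L}^t$ be the augmented Lagrangian after round $t$, and set

$$
V^t=\sum_iV_i(\theta^t,X_i^t)=\widetilde{\mathcal L}^t+\frac1{2L}\sum_i\|e_i^t\|^2 .
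$$

**Theorem 4.5 (Convergence of the augmented Lagrangian).** *Let Assumption 4.1 hold and let $\rho>4L$. Then $V^t$ is nonincreasing, and $V^t$ and $\widetilde{\mathcal L}^t$ converge to a common limit that is at least $\underline{\mathcal L}$. Moreover, for every $i$,*

$$
\theta^{t+1}-\theta^t\to0,\qquad\theta_i^t-\theta^t\to0,\qquad e_i^t\to0,\qquad d_i^t\to0 .
$$

*Proof.* The function $\theta\mapsto\sum_iV_i(\theta,X_i^t)$ is a quadratic with Hessian $n\rho I$ and minimizer $\theta^{t+1}$. Together with (9), this gives

$$
V^t-V^{t+1}\ \ge\ \frac{n\rho}2\|\theta^{t+1}-\theta^t\|^2+\frac{1-\kappa}2\sum_{i\in S_{t+1}}R_i(\theta^{t+1},X_i^t). \tag{11}
$$

The lower bound of (8) gives $V^t\ge\underline{\mathcal L}$. So $V^t$ converges, and the right side of (11) tends to zero.

Fix $i$. Given $t$, let $s\ge t$ be the first index with $i\in S_{s+1}$. Then $s<t+T$ and $X_i^s=X_i^t$. By (11) at index $s$, we have $R_i(\theta^{s+1},X_i^t)\to0$ as $t\to\infty$. Thus $e_i^t$, $d_i^t$ and $\theta_i^t-\theta^{s+1}$ tend to zero. Also $\theta^{s+1}-\theta^t\to0$, since it is a sum of at most $T$ server steps. Hence $\theta_i^t-\theta^t\to0$. Finally, $e_i^t\to0$ for all $i$ gives $V^t-\widetilde{\mathcal L}^t\to0$. ∎

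**Theorem 4.6 (FeDEQ's convergence).** *Let Assumption 4.1 hold and let $\rho>4L$. Then every limit point of $(\theta^t,\{\theta_i^t\},\{w_i^t\},\{\lambda_i^t\})$ is a stationary solution of (1).*

*Proof.* The first three conditions of (2) follow from Theorem 4.5 and continuity of the gradients. For the fourth, (3) gives $\sum_i\lambda_i^t=\rho\sum_i(\theta^{t+1}-\theta_i^t)\to0$. ∎

### 4.3 Other Local Solvers and Random Sampling

The proof of the main theorem is complete, and this subsection only extends it. Rule (5) was used solely to obtain (10). Any other rule that gives (10) with a fixed $\kappa<1$ therefore has the same guarantees.

**Proposition 4.7 (Gradient steps and exact solves).** *Let $\rho\ge6L$. Replace (5) by $K\ge1$ gradient steps of size $1/(L+\rho)$ on $\widetilde{\mathcal L}_i(\theta^{t+1},\cdot,w_i^{t+1},\lambda_i^t)$, started at $\theta_i^t$, or by exact minimization of this function. Then (10) holds with $\kappa=30/31$. Consequently Theorems 4.5 and 4.6 remain true, even if $K$ varies between clients and rounds.*

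*Proof.* Let $v(y)=\lambda_i+\nabla_\theta\mathcal L_i(\theta+y,w_i^+)$, which is $1$-Lipschitz. Measured from $\theta$, the inner iterates are

$$
y_0=a,\qquad y_{k+1}=\frac{y_k-v(y_k)}{\rho+1},\qquad a^+=y_K .
$$

The iteration map is a contraction with constant $2/(\rho+1)$. Put $\Delta=y_1-y_0$.

**Bounding the old error from below.** We have $\|v(a)+a\|\le\|e+a\|+\|d\|$. Also $a=y_1-\Delta$ and $v(a)+a=-(\rho-1)y_1-2\Delta$. Therefore

$$
\begin{aligned}
R_i(\theta,X)&\ge\tfrac12\|(\rho-1)y_1+2\Delta\|^2+(\rho-2)\|y_1-\Delta\|^2\\
&=\tfrac{\rho^2-5}2\|y_1\|^2+(\rho-1)\|\Delta\|^2+\|y_1+\Delta\|^2 .
\end{aligned}
$$

**Bounding the new error from above.** By (6), $e^++a^+=y_{K-1}+v(y_K)-v(y_{K-1})$. So both $\|e^++a^+\|$ and $\|a^+\|$ are at most

$$
B=\|y_{K-1}\|+\|y_K-y_{K-1}\|.
$$

If $K=1$, then $a^+=y_1$ and $B\le\|y_1\|+2\|\Delta\|$. This gives

$$
Q_i(\theta,X^+)\le B^2+\rho\|y_1\|^2\le(\rho+9)\|y_1\|^2+\tfrac92\|\Delta\|^2 .
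$$

If $K\ge2$, summing the geometrically decreasing steps gives $B\le\|y_1\|+\frac2{\rho-1}\|\Delta\|$. Hence

$$
Q_i(\theta,X^+)\le(\rho+1)B^2\le2(\rho+1)\|y_1\|^2+\tfrac{8(\rho+1)}{(\rho-1)^2}\|\Delta\|^2 .
$$

**Combining the bounds.** For $\rho\ge6$, both upper bounds are at most $(2\rho+3)\|y_1\|^2+\frac92\|\Delta\|^2$. Now $\frac92\le\frac{30}{31}(\rho-1)$. Also $2\rho+3\le\frac{30}{31}\cdot\frac{\rho^2-5}2$, which is equivalent to $(\rho-6)(15\rho+28)\ge0$. This proves (10) for every $K$. As $K\to\infty$, the inner iterates converge to the minimizer of the strongly convex subproblem, and (10) passes to the limit. ∎

With exact solves, $e_i^t=0$ once client $i$ has been selected. In that case $\widetilde{\mathcal L}^t=V^t$ for $t\ge T$, so the augmented Lagrangian itself is nonincreasing from round $T$ on.

**Remark 4.8 (Several personalization steps).** One may replace (4) by $M$ gradient steps on $\mathcal L_i(\theta^{t+1},\cdot)$, started at $w_i^t$, with a fixed step size $0<\eta\le1/(ML)$. Let $h_1,\dots,h_M$ be the increments and put $\delta^2=M\sum_k\|h_k\|^2$. Then $\|w_i^+-w_i\|\le\delta$. Since $1/\eta-1/2\ge M/2$, (7) gives

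$$
\mathcal L_i(\theta,w_i^+)+\tfrac12\delta^2\le\mathcal L_i(\theta,w_i)\le P+\tfrac12\|a\|^2 .
$$

All the estimates above therefore hold with $w_i^+$ in place of $w_i-d$ and $\delta$ in place of $\|d\|$. Finally, $\delta\ge\|h_1\|\ge\eta(\|d\|-\|a\|)$, so $R_i\to0$ still forces $d\to0$.

**Remark 4.9 (Random sampling).** Drop the $T$-round condition, and suppose that each client is selected with probability at least $p>0$ given the past. Fix the initial point. Inequality (11) holds on every sample path, and $R_i(\theta^{t+1},X_i^t)$ is determined before $S_{t+1}$ is drawn. Hence

$$
p\,\mathbb E\sum_{t\ge0}\sum_{i=1}^nR_i(\theta^{t+1},X_i^t)\le\frac{2(V^0-\underline{\mathcal L})}{1-\kappa}.
$$

Thus $R_i(\theta^{t+1},X_i^t)\to0$ almost surely. Taking $s=t$ in the proof of Theorem 4.5 shows that both theorems hold almost surely.

## 5 Ablation Study

The pseudocode of [1] differs from its analysis in the server step and the personalization step. We show that the theorem fails under either printed rule. We then show that the correction term in $V^t$ cannot be dropped. Every example has scalar variables, $L=1$ and $\rho=7>6L$, and satisfies Assumption 4.1 with each $\mathcal L_i$ bounded below.

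**Effects of averaging without the duals.** Line 4 of Algorithm 1 in [1] sets $\theta^{t+1}=|S_t|^{-1}\sum_{i\in S_t}\theta_i^t$, with $S_0=\{1,\dots,n\}$. The proof in [1] treats this as the minimization (3), but the two rules differ.

Take $n=1$, $\mathcal L_1=(\theta^2+w^2)/2$, $\theta_1^0=1$ and $\lambda_1^0=0$. Line 4 and (6) keep $\lambda_1^t-7\theta_1^t=-7$, whatever local solver is used. The only stationary solution has $\theta_1^*=\lambda_1^*=0$, so it cannot be a limit point. With (5), we get $9\theta_1^{t+1}=\theta_1^t+7$, and $\theta_1^t$ converges to $7/8$.

Under partial participation, line 4 can also destroy consensus. Take $n=30$ and

$$
\mathcal L_j(\theta,w)=\frac{w^2}2-\frac{135}{2\pi}\sin\frac{\pi(\theta-j)}{15}.
$$

The second derivative in $\theta$ is at most $3\pi/10<1$ in absolute value. The first derivative is $-9/2$ at $\theta\equiv j$ and $9/2$ at $\theta\equiv j+15 \pmod{30}$.

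Start with all primal variables zero and all $\lambda_j^0=-7/2$. Let $k_0,k_1,\dots$ be the $60$-periodic walk $0,1,\dots,30,29,\dots,1,0,\dots$. In round $t$, select the single client $j\equiv k_t$ if $k_t>k_{t-1}$, and the single client $j\equiv k_t+15$ otherwise. Each client is selected once on each ascent and once on each descent, so $T=60$ is admissible.

By induction, $\theta^t=k_{t-1}$ and the selected client obtains $\theta_j^t=k_t$. Indeed, on an ascent (5) reads $-\frac92-\frac72+8=0$, and (6) changes $\lambda_j$ to $7/2$. On a descent all signs are reversed. The iterates are eventually periodic, and every limit point has $|\theta_j^*-\theta^*|=1$ for some $j$.

**Effects of an unrestricted personalization minimizer.** Line 8 of the pseudocode is written as $w_i^{t+1}\in\arg\min_w\mathcal L_i(\theta^{t+1},w)$. Use this in place of (4), with $n=2$, $\mathcal L_i=\sin\theta\,\sin w$, full participation and zero initial values.

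When the two clients' states are negatives of each other, (3) gives $\theta^{t+1}=0$, so every $w$ is a minimizer. Choose $w_1^t=-w_2^t=(-1)^t\pi/2$ for $t\ge1$, which preserves this symmetry. Equations (5) and (6) give $\lambda_1^+=(\lambda_1-7g^+)/8$ with $|g^+|\le1$, so the iterates are bounded.

If every limit point satisfied consensus, then $\theta_1^t\to0$, and (6) would give $\lambda_1^t-\lambda_1^{t-1}\to0$. But (5) and (6) would also give

$$
\lambda_1^t=-(-1)^t\cos\theta_1^t-\theta_1^t=-(-1)^t+o(1),
$$

which is a contradiction.

**Effects of removing the residual term.** Theorem 4.5 of [1] also asserts that $\widetilde{\mathcal L}^t$ decreases monotonically. For (3)–(6) this can fail even along multiples of $T$.

Take $n=2$, $\mathcal L_i=w^2/2$, $\lambda_1^0=1$, and all other initial values zero. Select client 2 in every round and client 1 in rounds $1,5,9,\dots$, so that $T=4$. Client 2 always has $\lambda_2^t=0$ and $\theta_2^t=\theta^t$.

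Let $z=\theta^{4k-3}$ for $k\ge1$. After round $4k-3$, client 1 has dual variable $\lambda=8^{-k}$ and $\theta_1=z-\lambda$. Each of the next three server steps halves the distance to $\theta_1+\lambda/7=z-6\lambda/7$. Hence $\theta^{4k}=z-3\lambda/4$, and

$$
\widetilde{\mathcal L}^{4k}=-\frac{\lambda^2}4+\frac72\cdot\frac{\lambda^2}{16}=-\frac{64^{-k}}{32}.
$$

This sequence is strictly increasing and stays below $\underline{\mathcal L}=0$. Our Theorem 4.5 retains the other conclusions of [1, Theorem 4.5] and proves monotonicity for $V^t$ instead.

## 6 Conclusion

The convergence of FeDEQ follows from comparing one potential with the loss at the server's point. The lower half of the comparison bounds the potential from below and exhibits the stationarity errors. The upper half, with one Cauchy–Schwarz estimate, shows that each client update lowers the potential in proportion to those squared errors. This proves the main theorem of [1] for the iteration analyzed there, with a smaller penalty threshold and the complete set of stationarity conditions.

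## References

[1] L. T. Le, T. D. Nguyen, T.-A. Nguyen, C. S. Hong, S. Seneviratne, W. Bao, and N. H. Tran. Federated deep equilibrium learning: Harnessing compact global representations to enhance personalization. arXiv:2309.15659.

[2] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26, 2016. arXiv:1410.1390.

[3] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.* 30, 2020. arXiv:1709.05747.

[4] S. Zhou and G. Y. Li. Federated learning via inexact ADMM. arXiv:2204.10607.

[5] S. Zhu, F. Nie, J. Zeng, S. Wang, Y. Sun, Y. Yao, S. Chen, Q. Xu, and C. Yang. FedAPM: Federated learning via ADMM with partial model personalization. In *KDD*, 2025. arXiv:2506.04672.

[6] S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

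[7] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* 25, 2015. arXiv:1402.4419.

[8] P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053.

[9] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.* 17, 1979.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, 2004.
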